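# A SHORT PROOF OF THE REGULARIZATION PROPERTY OF THE SEQUENTIAL DISCREPANCY PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider non-linear Tikhonov regularization in Banach spaces with misfit exponent $p\ge1$ and noise level $\delta$. Anzengruber, Hofmann and Mathé proved that the sequential discrepancy principle yields a parameter $\alpha$ for all small $\delta$, that $\alpha\to0$ and $\delta^p/\alpha\to0$, and that the regularized solutions converge along subsequences to solutions of least penalty. They assume the usual compactness and semicontinuity conditions, a veto on exact penalization, and compatibility of the data. We give a short, self-contained proof under the same assumptions. Existence of the parameter and both limits come from one observation: if a very small parameter failed the discrepancy test, or a large one passed it, there would be almost exact solutions with too small a penalty. The proof uses neither the monotonicity of the discrepancy, nor its limit for $\alpha\to\infty$, nor the stability of minimizers.

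*2020 Mathematics Subject Classification.* 65J20, 47J06, 47A52.

*Key words and phrases.* Tikhonov regularization, sequential discrepancy principle, regularization property, exact penalization.

## 1. Introduction

This note is about the small-noise behavior of the parameter selected by the *sequential discrepancy principle (SDP)*. Let $X$ and $Y$ be Banach spaces and let $F:\operatorname{dom}(F)\subseteq X\to Y$ be a possibly non-linear operator. A solution of

$$F(x)=y^\dagger \tag{1.1}$$

is to be recovered from data $y^\delta$ with

$$\|y^\delta-y^\dagger\|\le\delta. \tag{1.2}$$

Given a penalty $\mathcal R\ge0$ and an exponent $1\le p<\infty$, Tikhonov's method returns a minimizer $x_\alpha^\delta$ of

$$J_{\alpha,y^\delta}(x)=\|F(x)-y^\delta\|^p+\alpha\mathcal R(x). \tag{1.3}$$

For a fixed $\tau>1$, the SDP selects a point $\alpha$ of a geometric grid that passes the test $\|F(x_\alpha^\delta)-y^\delta\|\le\tau\delta$, while the next larger grid point fails it. Anzengruber, Hofmann and Mathé [2, Theorem 1] showed that this choice has the *regularization property*

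$$\alpha(\delta,y^\delta)\to0\qquad\text{and}\qquad\frac{\delta^p}{\alpha(\delta,y^\delta)}\to0\qquad\text{as }\delta\to0. \tag{1.4}$$

Besides the standard conditions on $F$ and $\mathcal R$, they require a veto on exact penalization and compatible data.

For the discrepancy principle with two-sided bounds, (1.4) goes back to Anzengruber and Ramlau [3], and a version with discretization is given in [1]. Hofmann and Mathé [7] bounded the SDP parameter from below under a variational inequality. Flemming [5] later showed that such an inequality is always available for convex penalties and weak topologies. In that setting, and for $p>1$, these two results give another route to the second limit in (1.4). That route requires the construction of a concave index function and does not give the first limit.

The simplest earlier proof of the full theorem that we know of is the one in [2]. It has three stages.

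1. Existence of the parameter is deduced from the monotonicity of the discrepancy and from its limits as $\alpha\to0$ and $\alpha\to\infty$ (Lemmas 2–4 and Proposition 4 there).
2. To obtain $\alpha\to0$, a second sequence of minimizers is formed at a frozen parameter. It is controlled by monotonicity, and its limit is shown to minimize the noise-free functional (Proposition 7).
3. The second limit in (1.4) is derived with the help of the first (Proposition 8).

We replace the three stages by a single statement, Proposition 1 below. Under the assumptions of the theorem it says that, for fixed $\varepsilon>0$ and small $\delta$,

$$\text{every }\alpha\le\delta^p/\varepsilon\text{ passes the test, and every }\alpha\ge\varepsilon\text{ fails it.}$$

The grid must then contain a change from passing to failing, and every such change obeys (1.4). Both halves hold for the same reason. Counterexamples would solve (1.1) in the limit, with penalties staying a fixed amount below the least penalty of a solution, and compactness forbids this.

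The ingredients are known, and our contribution is the reduction of the theorem to them. The compactness statement, Lemma 1, is a form of the classical convergence lemma of [8], quoted as Lemma 1 in [2]. It also expresses the right continuity at zero of the value function of the residual method (cf. [6, Appendix A]). The penalty estimate for a parameter that fails the test is inequality (3.3) of [2], and the way we use data compatibility comes from Proposition 5 there. Everything we need is proved below.

Section 2 fixes the setting, and Section 3 contains the theorem and its proof. Section 4, on which that proof does not depend, describes what happens without the veto. The routine compactness arguments are written out in Section 5.

## 2. Assumptions and auxiliary results

We work under the three assumptions of [2]. Facts 1 and Lemma 1 are verified in Section 5.

**Assumption 1** (basic assumptions). *The Banach spaces $X$ and $Y$ carry topologies $\tau_X$ and $\tau_Y$, weaker than the norm topologies, with the following properties.*

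- **A1** *$F$ is $\tau_X$-$\tau_Y$ continuous on the convex and $\tau_X$-sequentially closed set $\operatorname{dom}(F)$.*
- **A2** *$\mathcal R:X\to[0,\infty]$ is $\tau_X$-sequentially lower semicontinuous, and every sequence on which $\mathcal R$ is bounded has a $\tau_X$-convergent subsequence.*
- **A3** *Equation (1.1) has a solution in $\mathcal D:=\{x\in\operatorname{dom}(F)\mid\mathcal R(x)<\infty\}$.*
- **A4** *The norm distance $\|\cdot-y\|$ to any $y\in Y$ is $\tau_Y$-sequentially lower semicontinuous.*

**Remark 1.** In [2], condition **A4** is worded for $y=0$ and used for all $y$ (see Facts 1(e) there). The two forms agree for translation invariant $\tau_Y$, and thus for every vector space topology. For other topologies the condition has to be read as above. Indeed, take $X=Y=\mathbb R$, the usual $\tau_X$, and the coarsest $\tau_Y$ for which $|\cdot|$ is continuous. Let $\mathcal R(x)=|x|$, and let $F(x)=1$ for $x>1$ and $F(x)=-1$ otherwise. With $y^\dagger=1$ the literal wording is satisfied, but no solution has least penalty.

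We write

$$\mathcal R^\dagger:=\inf\{\mathcal R(x)\mid x\in\mathcal D,\ F(x)=y^\dagger\},$$

and denote by $\mathcal L$ the set of solutions attaining this infimum. The set of minimizers of $J_{\alpha,y}$ over $\mathcal D$ is called $\mathcal M_{\alpha,y}$.

**Facts 1.** *Let Assumption 1 hold.*

(a) *If $\mathcal R$ is bounded on $\{x_n\}\subseteq\mathcal D$ and $x_n\to x$ in $\tau_X$, then $x\in\mathcal D$ and, for all $y\in Y$,*

$$\mathcal R(x)\le\liminf_{n\to\infty}\mathcal R(x_n),\qquad \|F(x)-y\|\le\liminf_{n\to\infty}\|F(x_n)-y\|.$$

(b) *The set $\mathcal L$ and the sets $\mathcal M_{\alpha,y}$, for $\alpha>0$ and $y\in Y$, are non-empty.*

Fix some $x^\dagger\in\mathcal L$, and let $X_{\min}$ be the set of minimizers of $\mathcal R$ over $\mathcal D$. The next assumption concerns *exact penalization* (cf. [4]), in which a solution minimizes the noise-free functional for a positive parameter.

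**Assumption 2** (EP veto). *For every $\alpha>0$ one has $\mathcal L\cap\mathcal M_{\alpha,y^\dagger}\subseteq X_{\min}$.*

**Assumption 3** (data compatibility). *There is $\delta^*>0$ such that, for $0<\delta\le\delta^*$,*

$$\tau\delta<\inf_{x\in X_{\min}}\|F(x)-y^\delta\|. \tag{2.1}$$

The proof of the theorem has two tools. The first bounds the penalty of almost exact solutions from below.

**Lemma 1.** *Let Assumption 1 hold, and let $x_n\in\mathcal D$ satisfy $\|F(x_n)-y^\dagger\|\to0$. Then*

$$\liminf_{n\to\infty}\mathcal R(x_n)\ge\mathcal R^\dagger.$$

*If moreover $\mathcal R(x_n)\to\mathcal R^\dagger$, then $\{x_n\}$ has $\tau_X$-convergent subsequences, and all their limits lie in $\mathcal L$.*

The second tool is the definition of a minimizer. Together with (1.2) it gives, for $x\in\mathcal M_{\alpha,y^\delta}$ and every $z\in\mathcal D$,

$$\|F(x)-y^\delta\|^p+\alpha\mathcal R(x)\le\big(\|F(z)-y^\dagger\|+\delta\big)^p+\alpha\mathcal R(z). \tag{2.2}$$

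For $z=x^\dagger$ this reads

$$\|F(x)-y^\delta\|^p+\alpha\mathcal R(x)\le\delta^p+\alpha\mathcal R^\dagger. \tag{2.3}$$

## 3. The sequential discrepancy principle and the main theorem

Fix $0<q<1$ and $\alpha_0>0$, and put $\Delta_q:=\{q^j\alpha_0\mid j\in\mathbb Z\}$. For given data, select an arbitrary $x_\alpha^\delta\in\mathcal M_{\alpha,y^\delta}$ for each $\alpha\in\Delta_q$.

**Definition 1** (sequential discrepancy principle). A grid point $\alpha\in\Delta_q$ is an *SDP parameter* if

$$\|F(x_\alpha^\delta)-y^\delta\|\le\tau\delta<\|F(x_{\alpha/q}^\delta)-y^\delta\|. \tag{3.1}$$

We say that $\alpha$ *passes the test* if the left inequality holds.

**Theorem 1** (Anzengruber, Hofmann and Mathé [2]). *Let Assumptions 1, 2 and 3 hold. Then there is $\bar\delta>0$ such that an SDP parameter exists whenever $0<\delta\le\bar\delta$. Every choice $\alpha=\alpha(\delta,y^\delta)$ of SDP parameters satisfies*

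$$\alpha\to0,\qquad\frac{\delta^p}{\alpha}\to0,\qquad\mathcal R(x_\alpha^\delta)\to\mathcal R(x^\dagger)\qquad\text{as }\delta\to0. \tag{3.2}$$

*Along any sequence $\delta_n\to0$, the regularized solutions $x_\alpha^\delta$ have $\tau_X$-convergent subsequences, and all their limits lie in $\mathcal L$.*

The theorem will be read off from the following proposition, in which the grid plays no part.

**Proposition 1.** *Let Assumptions 1, 2 and 3 hold, and let $\varepsilon>0$. There is $\bar\delta(\varepsilon)>0$ such that, for all $0<\delta\le\bar\delta(\varepsilon)$, all data with (1.2), all $\alpha>0$ and all $x\in\mathcal M_{\alpha,y^\delta}$,*

(a) *$\alpha\le\delta^p/\varepsilon$ implies $\|F(x)-y^\delta\|\le\tau\delta$;*

(b) *$\alpha\ge\varepsilon$ implies $\|F(x)-y^\delta\|>\tau\delta$.*

*Proof.* Otherwise one of the two implications has counterexamples $x_n\in\mathcal M_{\alpha_n,y^{\delta_n}}$ with $\delta_n\to0$. Put $r_n:=\|F(x_n)-y^{\delta_n}\|$. We show that in either case

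$$r_n\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\mathcal R(x_n)<\mathcal R^\dagger. \tag{3.3}$$

Since $\|F(x_n)-y^\dagger\|\le r_n+\delta_n$, this contradicts Lemma 1.

If (a) fails, then $\alpha_n\le\delta_n^p/\varepsilon$ and $r_n>\tau\delta_n$. Inequality (2.3) gives both $r_n^p\le\delta_n^p+\alpha_n\mathcal R^\dagger\to0$ and

$$\mathcal R(x_n)\le\mathcal R^\dagger-\frac{r_n^p-\delta_n^p}{\alpha_n}\le\mathcal R^\dagger-(\tau^p-1)\varepsilon.$$

If (b) fails, then $\alpha_n\ge\varepsilon$ and $r_n\le\tau\delta_n\to0$. By (1.2) and (2.1) we have $x^\dagger\notin X_{\min}$, so by the veto $x^\dagger$ does not minimize $J_{\varepsilon,y^\dagger}$. Choose $z\in\mathcal D$ with $J_{\varepsilon,y^\dagger}(z)<J_{\varepsilon,y^\dagger}(x^\dagger)=\varepsilon\mathcal R^\dagger$. Then (2.2) gives

$$\mathcal R(x_n)\le\frac{\big(\|F(z)-y^\dagger\|+\delta_n\big)^p}{\varepsilon}+\mathcal R(z)\ \longrightarrow\ \frac{J_{\varepsilon,y^\dagger}(z)}{\varepsilon}<\mathcal R^\dagger.$$

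Thus (3.3) holds in both cases. □

*Proof of Theorem 1.* Let $\delta\le\bar\delta:=\bar\delta(1)$. The set of grid points that pass the test is non-empty by (a) and bounded above by (b). It therefore has a largest element, and this is an SDP parameter.

Now let $\varepsilon>0$ and $\delta\le\bar\delta(\varepsilon)$, and let $\alpha$ be any SDP parameter. Applying (b) to $\alpha$ and (a) to $\alpha/q$, we obtain from (3.1) that

$$\alpha<\varepsilon\qquad\text{and}\qquad\frac{\delta^p}{\alpha}<\frac{\varepsilon}{q}.$$

This proves the first two limits in (3.2). Finally, (3.1) and (2.3) give

$$\|F(x_\alpha^\delta)-y^\dagger\|\le(\tau+1)\delta\to0,\qquad\mathcal R(x_\alpha^\delta)\le\mathcal R^\dagger+\frac{\delta^p}{\alpha}\to\mathcal R^\dagger.$$

Along any sequence $\delta_n\to0$, the first part of Lemma 1 now yields the third limit, and the second part yields the convergence of subsequences. □

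**Remark 2.** Assumptions 2 and 3 were used only to find the element $z$ in part (b). Hence, whenever SDP parameters exist, all the convergence assertions except $\alpha\to0$ hold under Assumption 1 alone. The case distinction made in [2, Remark 4] is not needed. The convexity of $\operatorname{dom}(F)$ is not used anywhere.

## 4. Impact of exact penalization on the parameter choice

We add two complements. The first is [2, Lemma 2], with a condensed form of the argument given there. It shows that SDP parameters exist without the veto, and that $\bar\delta=\delta^*$ is a valid choice in Theorem 1.

**Proposition 2.** *Under Assumptions 1 and 3, for $0<\delta\le\delta^*$ and a fixed selection of minimizers, there is exactly one SDP parameter.*

*Proof.* By (2.3), all sufficiently small grid points pass the test. Suppose that grid points $\alpha_n\to\infty$ pass it. Then (2.2) gives $\limsup_n\mathcal R(x_{\alpha_n}^\delta)\le\mathcal R(z)$ for every $z\in\mathcal D$. By **A2** and Facts 1(a), a subsequence converges to some $x\in X_{\min}$ with $\|F(x)-y^\delta\|\le\tau\delta$, contrary to (2.1). So there is a largest grid point that passes, and it satisfies (3.1).

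For uniqueness, write $r_\alpha:=\|F(x_\alpha^\delta)-y^\delta\|$ and let $\alpha<\beta$ be grid points. Compare $x_\alpha^\delta$ and $x_\beta^\delta$ in $J_{\alpha,y^\delta}/\alpha$ and in $J_{\beta,y^\delta}/\beta$, and add the two inequalities. This gives $(1/\alpha-1/\beta)(r_\alpha^p-r_\beta^p)\le0$. Hence every grid point below a passing one also passes, and only the largest satisfies (3.1). □

The second complement is a lower bound of the kind obtained in [7, Corollary 2]. For $p=1$ it corresponds to the bound discussed in [2, Section 4].

**Proposition 3.** *Let Assumption 1 hold, and suppose that $\mathcal L\cap\mathcal M_{a,y^\dagger}\ne\emptyset$ for some $a>0$. Then every SDP parameter, at every noise level, satisfies*

$$\alpha\ge qa\,\frac{\tau^p-1}{(\tau+1)^p}. \tag{4.1}$$

*Proof.* Put $x:=x_{\alpha/q}^\delta$ and $r:=\|F(x)-y^\delta\|>\tau\delta$. The minimum of $J_{a,y^\dagger}$ equals $a\mathcal R^\dagger$, so $a(\mathcal R^\dagger-\mathcal R(x))\le(r+\delta)^p$. Using (2.3) and $\delta<r/\tau$, we find

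$$(1-\tau^{-p})\,r^p\le r^p-\delta^p\le\frac{\alpha}{q}\big(\mathcal R^\dagger-\mathcal R(x)\big)\le\frac{\alpha}{qa}\,(1+\tau^{-1})^p\,r^p.$$

Division by $r^p$ gives (4.1). □

If the veto fails, then the hypothesis of Proposition 3 holds. Under Assumptions 1 and 3, the veto is therefore necessary as well as sufficient for (1.4).

## 5. Proofs of the auxiliary results

*Proof of Facts 1.* (a) By **A1**, $x\in\operatorname{dom}(F)$ and $F(x_n)\to F(x)$ in $\tau_Y$. The two inequalities are then the semicontinuity conditions in **A2** and **A4**. The first of them shows that $\mathcal R(x)<\infty$.

(b) By **A3**, the infimum of $\mathcal R$ over the solutions of (1.1) and the infimum of $J_{\alpha,y}$ over $\mathcal D$ are finite. In either problem $\mathcal R$ is bounded on a minimizing sequence. By **A2** a subsequence converges, and by (a) its limit is admissible and attains the infimum. □

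*Proof of Lemma 1.* Let $c:=\liminf_n\mathcal R(x_n)$, which we may assume to be finite. For the first claim, pass to a subsequence with $\mathcal R(x_n)\to c$. In the second claim this already holds, with $c=\mathcal R^\dagger$. By **A2** there are $\tau_X$-convergent subsequences. By Facts 1(a), any limit $x$ of one of them satisfies $x\in\mathcal D$, $F(x)=y^\dagger$ and $\mathcal R(x)\le c$. Hence

$$\mathcal R^\dagger\le\mathcal R(x)\le c,$$

which proves both claims. □

## Conclusion

Under Assumptions 1–3, the theorem of Anzengruber, Hofmann and Mathé follows from one compactness lemma and two comparisons in the Tikhonov functional. Comparison with a solution of least penalty shows that parameters of order $\delta^p$ eventually pass the discrepancy test. Comparison with one element supplied by the veto and data compatibility shows that parameters bounded away from zero eventually fail it. The existence of the SDP parameter and both limits in (1.4) follow together from these two statements.
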